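# A short proof of the non-approximability of the Two-Stage Knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kosuch showed that, unless P = NP, the Two-Stage Knapsack problem with $K$ weight scenarios has no polynomial-time $K^{-1/2+\epsilon}$-approximation algorithm for any $\epsilon>0$. We replace her chain of reductions by a single construction with a one-paragraph analysis. Combined with Zuckerman's theorem on maximum clique, which the original proof also uses, it gives the stronger bound $K^{-1+\epsilon}$ in a few lines. We then show that the clique theorem is not needed for Kosuch's bound. The same construction and one elementary counting lemma derive it from the textbook PCP theorem with polynomially small error.

*Keywords:* two-stage stochastic programming, stochastic knapsack problem, non-approximability, independent set

## 1. Introduction

The deterministic knapsack problem can be approximated to any precision in polynomial time. This changes when items must be chosen before their weights are known, even if the choice can later be corrected at a price. The resulting model is the Two-Stage Knapsack problem ($TSKP$). The main result of Kosuch [1, Theorem 4.1] is that, for every $\epsilon>0$, the $TSKP$ with $K$ scenarios has no $K^{-1/2+\epsilon}$-approximation algorithm unless $\mathcal P=\mathcal{NP}$.

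Her proof starts from Zuckerman's theorem on maximum clique [2] and passes to the multiply-constrained knapsack problem by a reduction from [3]. It continues to a variant of the $TSKP$ in which items can only be added, and from there to the $TSKP$ itself. A rescaling and a comparison of integer parts carry the ratio along this chain.

In this paper we go from a graph to the $TSKP$ in one step. A scenario has one kind of heavy item, which leaves room for any number of light items but for no medium item. One scenario can therefore forbid many edges at once. We use this construction in two ways.

- With one scenario per vertex, Zuckerman's theorem immediately gives the bound $K^{-1+\epsilon}$, and hence Kosuch's theorem. Proposition 3.2 and Theorem 4.1 make up this whole proof.
- Zuckerman's theorem is deep: it rests on Håstad's long-code verifier [4] and on dispersers built from additive combinatorics. In section 5 we prove Kosuch's theorem without it. The only external input there is the PCP theorem with polynomially small error. This is possible because $K$ can be much smaller than the number of vertices, so the size of the graph only has to be polynomial.

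Neither proof uses a result of [1] or [3].

The closest earlier work besides [1] is that of Dean, Goemans and Vondrák [5]. They wrote one packing constraint per vertex, with a large coefficient on the vertex and small ones on its neighbours. This showed that packing integer programs with $d$ constraints are hard to approximate within $d^{1-\epsilon}$ unless $\mathcal{NP}=\mathcal{ZPP}$. Our weights are a strictly positive version of that device, extended from a vertex to a clique. The improved exponent in Theorem 4.1 is owed to their idea. Prohibitive penalties and negligible second-stage rewards already occur in [1].

Section 5 uses the consistency graph of Feige et al. [6], the standard spectral bound for walks confined to a set [7, 8], and the small-bias set of Alon et al. [9]. Our contribution is the direct reduction and the observation that it makes these classical tools sufficient for the exponent $-1/2$.

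Section 2 fixes the model and section 3 contains the reduction. Sections 4 and 5 give the two deductions, which are independent of each other.

## 2. Mathematical Formulation

An instance of the $TSKP$ has $n$ items, a capacity $c>0$, and $K$ scenarios with probabilities $p^1,\dots,p^K>0$. Item $i$ has weight $\chi_i^k>0$ in scenario $k$. It also has a first-stage reward $r_i$, a second-stage reward $\overline r_i$ and a removal penalty $d_i$, where $0<\overline r_i<r_i<d_i$.

A set $X$ of items is packed in the first stage. Once the scenario is known, a set $Y^-\subseteq X$ is removed and a set $Y^+$ disjoint from $X$ is added. The value of $X$ is

$$
\operatorname{val}(X)=\sum_{i\in X}r_i+\sum_{k=1}^K p^k\max_{Y^+,Y^-}\Big(\sum_{i\in Y^+}\overline r_i-\sum_{i\in Y^-}d_i\Big),
$$

where the $k$-th maximum is over those choices for which $(X\setminus Y^-)\cup Y^+$ has weight at most $c$ in scenario $k$. We write $OPT=\max_X\operatorname{val}(X)$.

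**Definition 2.1.** *A $\rho(K)$-approximation algorithm is a polynomial-time algorithm that returns a set $X$ with $\operatorname{val}(X)\ge\rho(K)\cdot OPT$.*

An algorithm that also returns second-stage decisions earns at most $\operatorname{val}(X)$, so our lower bounds cover it too.

**Remark.** For $K=1$ any ratio of the form $K^{-\gamma}$ demands an exact solution, which is already $\mathcal{NP}$-hard to find. We make no use of this degenerate case. Our results hold even if the ratio is only required for $K\ge K_0$, where $K_0$ is any constant.

## 3. Finding an independent set via an instance of the $TSKP$

Let $\alpha(G)$ denote the largest size of an independent set in a graph $G$.

**Definition 3.1.** *A* fan *in $G$ is a pair $(C,N)$ of disjoint vertex sets such that $C$ is a nonempty clique and every vertex of $N$ is adjacent to every vertex of $C$. A family of fans* covers *$G$ if every edge joins $C$ to $N$ for some fan $(C,N)$ in the family.*

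For Theorem 4.1 it suffices to think of $C$ as a single vertex and of $N$ as its neighbourhood.

**Proposition 3.2.** *Suppose the $TSKP$ has a $\rho(K)$-approximation algorithm. Given a graph $G$ on $n\ge2$ vertices and $K\ge1$ distinct fans that cover it, one can find in polynomial time an independent set of size at least $\frac12\rho(K)\,\alpha(G)$.*

*Proof.* Take one item per vertex and one scenario per fan $(C_k,N_k)$, with

$$
c=n^2+n-1,\qquad r_i=1,\qquad \overline r_i=\frac1n,\qquad d_i=nK,\qquad p^k=\frac1K,
$$

$$
\chi_i^k=\begin{cases}n^2& \text{if } i\in C_k,\\ n& \text{if } i\in N_k,\\ 1&\text{otherwise.}\end{cases}
$$

An independent set fits in every scenario $k$. Indeed, if it meets $C_k$, then it has exactly one vertex there and none in $N_k$, so it weighs at most $n^2+n-1$. Otherwise it weighs at most $n\cdot n$. Hence $OPT\ge\alpha(G)$. Additions earn at most $n\cdot\frac1n=1$, so $\operatorname{val}(X)\le|X|+1$ for every $X$. If $X$ contains an edge, then in some scenario the two ends of that edge weigh $n^2+n>c$. This forces a removal, of expected cost $nK/K=n\ge|X|$, and so $\operatorname{val}(X)\le1$.

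Let $X$ be the set returned by the algorithm. Output $I=X$ if $X$ is nonempty and independent, and let $I$ be a single vertex otherwise. In both cases

$$2|I|\ge\operatorname{val}(X)\ge\rho(K)\,\alpha(G).\qquad\square$$

## 4. Non-approximability of the $TSKP$ and some special cases

Zuckerman's theorem [2], applied to complement graphs, states the following. For every $\delta>0$, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds an independent set of size at least $n^{-1+\delta}\alpha(G)$ in every graph $G$ on $n$ vertices.

**Theorem 4.1.** *For any $\epsilon>0$, the $TSKP$ has no $K^{-1+\epsilon}$-approximation algorithm unless $\mathcal P=\mathcal{NP}$. In particular, under the same assumption, it has no $K^{-1/2+\epsilon}$-approximation algorithm.*

*Proof.* Suppose there is such an algorithm. Every graph on $n$ vertices is covered by the $K=n$ fans consisting of a vertex and its neighbourhood. For large $n$, Proposition 3.2 gives an independent set of size at least

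$$\tfrac12 n^{-1+\epsilon}\alpha(G)\ge n^{-1+\epsilon/2}\alpha(G).$$

Graphs of bounded size are solved by enumeration. Zuckerman's theorem now gives $\mathcal P=\mathcal{NP}$. □

The other non-approximability results of [1] need no separate reductions.

**Corollary 4.2.** *Theorem 4.1 remains true if the second stage allows only additions, if it allows only removals, or if the capacity may depend on the scenario.*

*Proof.* Forbidding one kind of correction can only lower $\operatorname{val}(X)$, where infeasible sets have value $-\infty$. Independent sets need no correction, so the proof of Proposition 3.2 is unchanged. The third variant contains the $TSKP$. □

## 5. The bound $K^{-1/2+\epsilon}$ without the clique theorem

In this section we rely only on the following standard statement. It is the PCP theorem [10, 11] after the usual error reduction by expander walks [7]. See [12, Chapter 29], where it is written as $\mathcal{NP}=\mathrm{PCP}_{1,1/n}(\log n,\log n)$.

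**Theorem 5.1 (PCP theorem with error $1/m$).** *A Boolean formula $\varphi$ of length $m$ can be transformed in polynomial time into a list of $2^R$ tests on Boolean variables, where $R=O(\log m)$ and each test is a truth table on $O(\log m)$ variables, such that:*

- *if $\varphi$ is satisfiable, some assignment passes all tests;*
- *otherwise, every assignment passes at most a fraction $1/m$ of the tests.*

The hidden constants play no role below.

Let $F$ be a field with $q=2^\ell$ elements and let $s,h\ge1$ be integers. A *walk* is a tuple $W=(z_0;a_1,b_1,\dots,a_h,b_h)\in F^s\times F^{2h}$. Its *points* are $z_0$ and

$$z_j=z_{j-1}+b_j\,(1,a_j,\dots,a_j^{s-1}),\qquad j=1,\dots,h.$$

The number of walks is $T=q^{s+2h}$.

**Lemma 5.2.** *If $A\subseteq F^s$ and $|A|\le q^{s-1}$, then at most $T(s/q)^h$ walks have all their points in $A$.*

*Proof.* Consider the real functions on $F^s$ with the inner product $\langle f,g\rangle=\mathbb E_z f(z)g(z)$. Let $P$ be the operator that averages over one step:

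$$(Pf)(z)=\mathbb E_{a,b}\,f\big(z+b(1,a,\dots,a^{s-1})\big).$$

Fix a nontrivial additive character $\psi:F\to\{\pm1\}$. The functions $z\mapsto\psi(u\cdot z)$, for $u\in F^s$, form an orthonormal eigenbasis of $P$. Averaging over $b$ first shows that the eigenvalue belonging to $u$ is

$$\Pr_a\,[u_1+u_2a+\dots+u_sa^{s-1}=0].$$

This equals $1$ for $u=0$ and is at most $(s-1)/q$ otherwise. So $\|P-J\|\le(s-1)/q$, where $J$ is the orthogonal projection onto the constants.

Let $D$ be multiplication by the indicator function of $A$. Then $\|DJD\|=|A|/q^s\le1/q$, and therefore $\|DPD\|\le s/q$. The fraction of walks with all points in $A$ is $\langle\mathbf 1,(DPD)^h\mathbf 1\rangle\le(s/q)^h$. □

**Theorem 5.3 (Kosuch [1]).** *For any $\epsilon>0$, the $TSKP$ has no $K^{-1/2+\epsilon}$-approximation algorithm unless $\mathcal P=\mathcal{NP}$.*

*Proof.* We may assume $\epsilon<\frac12$. Suppose there is such an algorithm. We use it to decide whether a formula $\varphi$ of sufficiently large length $m$ is satisfiable.

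Take the tests of Theorem 5.1. We may assume that each reads at least one variable. Put $\ell=\lfloor\log_2m\rfloor$ and $q=2^\ell$, and fix constants $s$ and $h$ with

$$R\le s\ell,\qquad h\ge\frac{s+3}{4\epsilon}.$$

Repeat each test $2^{s\ell-R}$ times and index the resulting list by $F^s$. If $\varphi$ is unsatisfiable, every assignment passes at most $q^s/m\le q^{s-1}$ of these tests.

*The graph.* For a walk $W$, let $V_W$ be the set of the $O(\log m)$ variables read by the tests at its points. The vertices of $G$ are the pairs $(W,\sigma)$, where $\sigma$ is an assignment to $V_W$ that passes all these tests. Two vertices are adjacent if their assignments disagree on a common variable. In particular, the vertices of any one walk form a clique. The graph can be built in polynomial time. If some walk has no vertex, then $\varphi$ is unsatisfiable and we stop.

If $\varphi$ is satisfiable, the restrictions of an assignment that passes all tests form an independent set, so $\alpha(G)\ge T$.

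If $\varphi$ is unsatisfiable, consider any independent set. Its vertices belong to distinct walks, and their assignments extend to one global assignment. All points of these walks lie in the set $A$ of tests passed by that assignment. Lemma 5.2 gives

$$\alpha(G)\le T\,s^hq^{-h}.\tag{1}$$

*The fans.* For a walk $W$, a variable $y\in V_W$ and a bit $\beta$, let $C$ consist of the vertices of $W$ that assign $\beta$ to $y$. Let $N$ consist of all vertices of $G$ that assign $1-\beta$ to $y$. The pairs $(C,N)$ with $C\ne\emptyset$ are fans, and they cover $G$ by the definition of adjacency. Each walk contributes at least one and at most $2|V_W|=O(\log m)$ of them. For large $m$, the number $K$ of distinct fans therefore satisfies

$$T\le K\le qT=q^{s+1+2h}.$$

*The decision.* Apply Proposition 3.2. By the choice of $h$,

$$(s+1+2h)\left(\epsilon-\tfrac12\right)\ \ge\ 2h\epsilon-\tfrac{s+1}{2}-h\ \ge\ 1-h.$$

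So if $\varphi$ is satisfiable, we obtain an independent set of size at least

$$\tfrac12K^{-1/2+\epsilon}\,T\ \ge\ \tfrac12\,T\,q^{1-h}.$$

This exceeds the bound (1) as soon as $q>2s^h$. The size of the independent set found thus decides whether $\varphi$ is satisfiable, and $\mathcal P=\mathcal{NP}$. □

## 6. Conclusion

The non-approximability of the $TSKP$ comes from the fact that one scenario can forbid all the edges of a fan. With one fan per vertex, this transfers the known hardness of independent set and gives the bound $K^{-1+\epsilon}$ unless $\mathcal P=\mathcal{NP}$. With larger fans, the original bound $K^{-1/2+\epsilon}$ follows from the classical PCP theorem. In that argument the exponent $\frac12$ appears because each step of a walk multiplies the number of scenarios by about $q^2$ and the gap by about $q$. We do not know whether an equally elementary argument reaches $K^{-1+\epsilon}$.

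## References

[1] S. Kosuch, Approximability of the two-stage stochastic knapsack problem with discretely distributed weights, Discrete Applied Mathematics 165 (2014) 192–204.

[2] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007) 103–128.

[3] Z. Li'ang, Z. Yin, Approximation for knapsack problems with multiple constraints, Journal of Computer Science and Technology 14 (4) (1999) 289–297.

[4] J. Håstad, Clique is hard to approximate within $n^{1-\epsilon}$, Acta Mathematica 182 (1999) 105–142.

[5] B. C. Dean, M. X. Goemans, J. Vondrák, Adaptivity and approximation for stochastic packing problems, in: Proc. SODA, 2005, pp. 395–404.

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, Journal of the ACM 43 (2) (1996) 268–292.

[7] M. Ajtai, J. Komlós, E. Szemerédi, Deterministic simulation in LOGSPACE, in: Proc. STOC, 1987, pp. 132–140.

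[8] N. Alon, U. Feige, A. Wigderson, D. Zuckerman, Derandomized graph products, Computational Complexity 5 (1995) 60–75.

[9] N. Alon, O. Goldreich, J. Håstad, R. Peralta, Simple constructions of almost $k$-wise independent random variables, Random Structures and Algorithms 3 (3) (1992) 289–304.

[10] S. Arora, S. Safra, Probabilistic checking of proofs: a new characterization of NP, Journal of the ACM 45 (1) (1998) 70–122.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (3) (1998) 501–555.

[12] V. V. Vazirani, Approximation Algorithms, Springer, 2001.
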